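# A Phase Transition in MDL Change Point Detection for Long Time Series of Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $r$ noisy measurements are taken at every node of a fixed graph at each of $T$ time points. Xu and Lee estimate the change points and node clusters of such data by minimum description length (MDL), and prove consistency for fixed $T$ and growing $r$. This paper asks how large $r$ must be if the series can be arbitrarily long. For a constant signal there is a critical value $r_c$. Below it the number of false change points grows linearly in $T$, and above it this number is bounded in probability. The critical value is finite exactly when the largest eigenvalue of the noise covariance is less than $3/2$ times the average eigenvalue. At distance $\delta$ from this boundary it has order $\delta^{-3}\log^{3/2}(1/\delta)$, provided that the leading eigenvalue is isolated and has a constant eigenvector. For signals whose smallest number of clusters is $d$, MDL is consistent uniformly in $T$ exactly when the same ratio is less than $1+d/2$. The main tool is an exact description of overfitting in terms of stopping times.**

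***Index Terms*—change point detection, correlated noise, e-process, minimum description length principle, phase transition**

## I. Introduction

IMAGINE a network of stations that monitors the water quality of a river system. Every week each station analyzes $r$ samples, and from time to time the whole record is searched for changes. The budget fixes $r$, while the record keeps growing. If nothing ever changes, an analyst can accept a handful of false alarms, but not a steady stream of them. How many samples per station are enough?

To state the question precisely, fix a connected graph with $p$ nodes. We observe independent vectors
$$x_{t,j}\sim\mathcal N(\beta_t,\Sigma),\qquad t=1,\dots,T,\quad j=1,\dots,r,$$
with one coordinate per node, so there are $n=rpT$ measurements. The matrix $\Sigma$ is positive definite. The fit studied below does not depend on the unit of measurement, so we assume $\operatorname{tr}\Sigma=p$ and write
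$$v=\lambda_{\max}(\Sigma)\ge1 .$$
The case $\Sigma=I$ is the model of Xu and Lee [1], who list correlated noise as future work. We study the exact minimizer of their minimum description length (MDL) criterion, which is the object of their consistency theorem.

This criterion has an unusual feature: the price of a segment depends on its own length but not on $T$. A short segment is therefore cheap in a record of any size. Its use is restrained only by the cost of the long segments around it. We show that the competition between the two produces a sharp transition in $r$, and we locate that transition. We also find exactly when the consistency theorem of [1] holds uniformly in $T$.

The earlier consistency results known to us concern criteria without this feature. In [2] the number of changes is bounded, and in the MDL theory of [3] every segment occupies a fixed fraction of the record. Neither restriction is needed in [4] or [5], but there a short segment is charged a multiple of $\log T$, as it is in the modified BIC of [6]. The closest statistical phenomenon is the jump in the selected dimension at a minimal penalty [7], which concerns penalties that depend only on the dimension.

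Our methods are closer to those used for random polymers. We borrow the rare-stretch strategy of [8], [9] and the fractional moment bound of [10]. For the pinning model, a variational formula for the critical point is given in [11], and the phase with few contacts is studied in [12], [13]. Those results do not cover the present problem, in which one maximizes over segmentations, the reward is quadratic in each segment sum, and the variance is estimated. The two borrowed techniques, in their simplest forms, also miss the order of the critical value; see the discussion of Theorem 3.

## II. Methodology

### A. The MDL Criterion

A *clustering* $\pi$ is a partition of the nodes into $|\pi|$ connected sets. A *fit* $f$ divides a time interval into consecutive segments $I_1,\dots,I_k$, of lengths $\ell_1,\dots,\ell_k$, and assigns a clustering $\pi_m$ to $I_m$. Let $\mathrm{SSE}(f)$ be the residual sum of squares when one mean is fitted to each cluster of each segment. The cost of a segment is
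$$K_r(\ell,\pi)=\Big(1+\frac{|\pi|}2\Big)\log\ell+\frac{|\pi|}2\log r+(p+1)\log|\pi|+\frac12\sum_{A\in\pi}\log|A| .$$
In this notation, criterion (18) of [1] is
$$\mathrm{MDL}(f)=\mathrm{pen}(f)+\frac n2\log\frac{\mathrm{SSE}(f)}n,\qquad \mathrm{pen}(f)=\log k-\log\ell_k+\sum_{m=1}^kK_r(\ell_m,\pi_m).\tag{1}$$

Let $\hat f$ minimize (1) over all fits of $\{1,\dots,T\}$, and let $\hat M$ be its number of change points. If $r=1$, the saturated fit has $\mathrm{SSE}=0$ and (1) degenerates. All statements about $\hat f$ therefore assume that $r\ge2$ is an integer.

### B. Savings in Code Length

Let $\bar x_t$ be the average of the $r$ vectors at time $t$. The vectors $Z_t=\sqrt r(\bar x_t-\beta_t)$ are i.i.d. $\mathcal N(0,\Sigma)$. Put $S_I=\sum_{t\in I}Z_t$, and let $P_\pi$ be the orthogonal projection onto the vectors that are constant on the clusters of $\pi$.

Fix a base clustering $\pi_0$ and set $a=1+|\pi_0|/2$. For real $u>0$ and $r\ge1$, define
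$$H_{u,r}(t)=\max_f\sum_m\Big[\frac{u\|P_{\pi_m}S_{I_m}\|^2}{2\ell_m}-K_r(\ell_m,\pi_m)\Big],\tag{2}$$
where $f$ runs over the fits of $\{1,\dots,t\}$ whose clusterings refine $\pi_0$. This is the largest saving obtainable by fitting noise when the variance is taken to be $1/u$.

Fits of adjacent intervals can be concatenated, so (2) is superadditive. By Kingman's ergodic theorem [14],
$$F(u,r)=\lim_{t\to\infty}H_{u,r}(t)/t$$
exists almost surely and in mean, and is not random. A single segment shows that $F\ge0$, and $\|S_I\|^2/|I|\le\sum_{t\in I}\|Z_t\|^2$ shows that $F\le up/2$. The function $F$ is nondecreasing in $u$, nonincreasing in $r$, and convex in $(u,\log r)$. By convexity, the convergence is locally uniform in $u$.

**Lemma 1.** *$F(u,r)=0$ if and only if*
$$E\exp\{H_{u,r}(\tau)/a\}\le1$$
*for every bounded stopping time $\tau\ge1$. In that case $P(\sup_tH_{u,r}(t)>y)\le e^{-y/a}$ for all $y>0$.*

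In the language of [15], either $e^{H/a}$ is an e-process or the savings grow linearly.

## III. Theoretical Properties

All proofs are given in the Appendix.

### A. Homogeneous Case

In this subsection the signal takes the same value at all nodes and times. We take $\pi_0$ to be the single cluster, so that $a=3/2$. To account for the estimated variance, put $g(u)=u-1-\log u$ and define
$$r_c=\sup\Big\{r\ge1:\ F(u,r)>\frac{rp}2\,g(u)\text{ for some }u\ge1\Big\},\tag{3}$$
with $r_c=1$ if the set is empty. This number depends only on the graph and on $\Sigma$.

**Theorem 1.** *Fix $r$ and let $T\to\infty$.*

1) *If $r<r_c$, then $\liminf\hat M/T>0$ almost surely.*
2) *If $r>r_c$, then $\hat M$ is bounded in probability.*

The second conclusion cannot be improved to consistency. Isolating the first time point adds at most $\log2+\frac12\log(rp)$ to the penalty, and this is worthwhile with probability bounded away from zero.

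**Theorem 2.**

1) *On every graph, $r_c<\infty$ if and only if $v<3/2$.*
2) *If $\Sigma=I$, then $r_c\ge3^{3/2}/p$, and $r_c\to1$ as $p\to\infty$, uniformly over all graphs with $p$ nodes.*

Under the noise model of [1], five or fewer measurements per time point in total thus produce a positive fraction of false change points. On every sufficiently large graph, two measurements per node are enough to prevent this.

The next result gives the number of measurements needed near the boundary $v=3/2$.

**Theorem 3.** *Fix $p$ and $v'<3/2$. Suppose that $\Sigma\mathbf 1=(3/2-\delta)\mathbf 1$ and that the other $p-1$ eigenvalues of $\Sigma$ are at most $v'$. There are positive constants $c,C,\delta_0$, depending only on $p$ and $v'$, such that for $0<\delta<\delta_0$,*
$$c\,\delta^{-3}\log^{3/2}(1/\delta)\le r_c\le C\,\delta^{-3}\log^{3/2}(1/\delta).$$

This covers equicorrelated noise on any graph, and a common positive correlation between neighbors on a regular graph. Taking $\tau=1$ in Lemma 1 gives only a lower bound of order $\delta^{-3/2}$. The plain fractional moment method gives only an upper bound of order $\delta^{-9/2}$. The true order comes from chains in which short and very long segments alternate, with both kinds fitting large fluctuations of the noise.

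### B. Heterogeneous Case

Now fix $\nu>0$ and vectors $b_1,\dots,b_J$, where $J\ge1$ and $b_i\ne b_{i+1}$. Suppose the signal equals $b_i$ on the $i$th of $J$ consecutive segments, whose length is $L_i\ge\nu T$. The true clustering $\pi_i^0$ consists of the connected components of the level sets of $b_i$. Write $f^0$ for the true fit and $d=\min_i|\pi_i^0|$.

**Theorem 4.**

1) *If $v<1+d/2$, then $P(\hat f\ne f^0)\to0$ as $r\to\infty$, uniformly over $T$ and the lengths $L_i$.*
2) *If $v\ge1+d/2$, then $P(\hat f=f^0)\to0$ as $T\to\infty$, for every fixed $r$.*

For $\Sigma=I$ the first case always applies, so no relation between $r$ and $T$ is needed. In general, each true cluster raises the tolerance by $1/2$. For example, suppose that all pairs of nodes have noise correlation $\rho\ge0$. The condition is then $\rho<d/(2p-2)$, which for 58 nodes and four clusters is $\rho<2/57$.

## IV. Concluding Remarks

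This paper determined how the MDL criterion of [1] behaves on arbitrarily long records. The number of measurements it needs does not grow with the record. That number can nevertheless be infinite, and one eigenvalue of the noise covariance decides whether it is.

Some questions remain open. Theorem 1 does not cover $r=r_c$, which matters only if $r_c$ is an integer, and we have not computed $r_c$ for particular graphs. The fraction of false change points below $r_c$ is positive but may be very small. Finally, the algorithm in [1] searches a restricted list of candidates, and its output need not overfit when the exact minimizer does.

## Appendix

Below, $c$ and $C$ are positive constants that may change from line to line. We write $(s,t]$ for $\{s+1,\dots,t\}$.

### A. Proof of Lemma 1

Write $H=H_{u,r}$. If the stopping time inequality holds, Jensen's inequality gives $EH(t)\le0$ for all $t$, so $F=0$. For the tail bound, stop when $H$ first exceeds $y$ or at a fixed horizon, apply Markov's inequality, and let the horizon grow.

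Conversely, suppose that $1\le\tau\le b$ and $Ee^{H(\tau)/a}>1$. Since $H(\tau)\ge-K_r(b,\pi_0)$, we can choose $A$ so that $X=\min\{H(\tau),A\}$ satisfies $|X|\le A$ and $Ee^{X/a}=e^\gamma$ with $\gamma>0$.

Apply the stopping rule $k$ times in succession. This takes at most $kb$ time points and produces i.i.d. copies $X_1,\dots,X_k$ of $X$. The stretch covered has a fit that saves at least $\sum_iX_i$. The integer part of this sum takes at most $2kA+2$ values, and $Ee^{\sum_iX_i/a}=e^{k\gamma}$. Hence some integer $y$ satisfies
$$q:=P\Big(\sum_iX_i\ge y\Big)\ge\frac{e^{k\gamma-(y+1)/a}}{2kA+2}.\tag{4}$$

Now take $N$ consecutive blocks of length $kb$, and run this procedure from the start of each. By the strong law, $(q+o(1))N$ of the resulting stretches have $\sum_iX_i\ge y$. Keep their fits, and cover each remaining gap by one segment with clustering $\pi_0$. A gap of length $\ell\ge0$ costs at most $a\log(1+\ell)+K_r(1,\pi_0)$. Concavity of the logarithm and (4) give
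$$\begin{aligned}kb\,F&\ge q\big[y-a\log(1+kb/q)-K_r(1,\pi_0)\big]\\&\ge q\big[ak\gamma-1-a\log\{(2kA+2)(1+kb)\}-K_r(1,\pi_0)\big].\end{aligned}$$
The last expression is positive for large $k$. ∎

### B. Lemma 2 and Its Proof

A *score* $s$ assigns to each interval $I$ a number that depends only on $|I|$ and $S_I$. Let $Y(s)$ be the supremum of $\sum_ms(I_m)$ over all $t\ge0$ and all segmentations of $(0,t]$.

**Lemma 2.**

1) *If $\sum_{\ell\ge1}Ee^{\theta s((0,\ell])}\le1/2$ for some $\theta>0$, then $Y(s)<\infty$ almost surely.*
2) *If $uv<a$, this condition holds for the score $u\|S_I\|^2/(2|I|)-a\log|I|-c_0$ when $c_0$ is large. Consequently $F(u,r)=0$ for all large $r$.*
3) *If $v\ge a$, then $F(1,r)>0$ for every $r$.*

*Proof:* Bound the supremum by a sum over segmentations. Different segments are independent, so $Ee^{\theta Y(s)}\le\sum_{k\ge0}2^{-k}$. This proves 1).

For 2), choose $1/a<\theta<1/(uv)$. Then $Ee^{\theta u\|Z_1\|^2/2}$ and $\sum_\ell\ell^{-a\theta}$ are both finite, so a large $c_0$ suffices. The claim about $F$ follows because $K_r(\ell,\pi)\ge a\log\ell+\frac12\log r$ when $\pi$ refines $\pi_0$.

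For 3), apply Lemma 1 with $\tau=1$. The clustering into single nodes gives $Ee^{H_{1,r}(1)/a}\ge cEe^{\|Z_1\|^2/(2a)}=\infty$. ∎

### C. Lemma 3 and Its Proof

**Lemma 3.** *Suppose that $Y(s)<\infty$ almost surely and that $s(I)\le u\|S_I\|^2/(2|I|)-a\log|I|$. For every $\varepsilon>0$ there are random variables $\Xi_L$, bounded in probability uniformly in $L$, such that every segmentation $I_1,\dots,I_k$ of $(0,L]$ satisfies*
$$\sum_ms(I_m)+a\log L\le\Xi_L+\varepsilon k.$$

*Proof:* Embed the partial sums of $Z_t$ in a Brownian motion and rescale time to $[0,1]$. The squared $1/4$-Hölder seminorm $\Lambda$ of the rescaled path is finite, and its law does not depend on $L$. For all $I\subset(0,L]$ we have $\|S_I\|^2/|I|\le\Lambda\sqrt{L/|I|}$.

A longest segment has length at least $L/k$, so its score is at most $u\Lambda\sqrt k/2-a\log(L/k)$. The segments before it contribute at most $Y(s)$. By time reversal, those after it contribute at most a variable $Y'$ that is stochastically bounded by $Y(s)$. We may therefore take
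$$\Xi_L=Y(s)+Y'+\sup_{k\ge1}\big(u\Lambda\sqrt k/2+a\log k-\varepsilon k\big).\qquad∎$$

### D. Proof of Theorem 1

We first record two inequalities that hold for any signal. Put
$$Q=\sum_{t,j}\|x_{t,j}-\beta_t\|^2,\qquad W=\sum_{t,j}\|x_{t,j}-\bar x_t\|^2,\qquad\Gamma(f)=\frac{Q-\mathrm{SSE}(f)}2,$$
and $\hat u=n/\mathrm{SSE}(\hat f)$. From $\log x\le ux-1-\log u$ we obtain
$$\frac n2\log\frac{\mathrm{SSE}(f)}n\le-u\Gamma(f)+\frac n2g(u)+\frac u2(Q-n),\tag{5}$$
with equality at $u=n/\mathrm{SSE}(f)$. Since the true fit $f^0$ has $\mathrm{SSE}(f^0)\le Q$, we also have
$$\mathrm{pen}(\hat f)-\mathrm{pen}(f^0)\le\frac n2\log\frac Q{\mathrm{SSE}(\hat f)}\le\hat u\,\Gamma(\hat f).\tag{6}$$

For a constant signal, $\Gamma(f)=\sum_m\|P_{\pi_m}S_{I_m}\|^2/(2\ell_m)$ and $W\le\mathrm{SSE}(f)\le Q$. Almost surely $Q/n\to1$ and $W/n\to1-1/r$.

*1) The case $r<r_c$.* By monotonicity in $r$, some $u\ge1$ has $\gamma:=F(u,r)-rp\,g(u)/2>0$. Applying (5) to the fit that attains (2) gives
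$$\limsup\mathrm{MDL}(\hat f)/T\le-\gamma.$$

There are at most $(e/\varepsilon)^{\varepsilon T}$ segmentations with $k\le\varepsilon T$ segments. For each one, $\sum_m\|S_{I_m}\|^2/\ell_m$ is stochastically bounded by $v\chi^2_{pk}$. The probability that some such fit has $\Gamma>yT$ is thus at most
$$(e/\varepsilon)^{\varepsilon T}\,2^{p\varepsilon T/2}\,e^{-yT/(2v)}.$$
For any $y>0$, this is summable in $T$ when $\varepsilon$ is small. As $\mathrm{pen}\ge0$, almost surely all these fits satisfy
$$\mathrm{MDL}(f)/T\ge\frac{rp}2\log\Big(1-\frac{2y}{rp}\Big)-o(1).$$
For small $y$ the limit exceeds $-\gamma$. Hence $\hat f$ eventually has more than $\varepsilon T$ segments.

*2) The case $r>r_c$.* Choose $r'\in(r_c,r)$. Then
$$F(u,r)\le F(u,r')\le r'p\,g(u)/2\quad\text{for all }u\ge1.\tag{7}$$
Every limit point $u$ of $\hat u$ lies in $[1,r/(r-1)]$. The equality case of (5) gives
$$o(T)=\mathrm{MDL}(f^0)\ge\mathrm{MDL}(\hat f)\ge-H_{\hat u,r}(T)+\frac n2g(\hat u)-o(T).$$
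So $F(u,r)\ge rp\,g(u)/2$, and (7) forces $u=1$. Thus $\hat u\to1$ almost surely.

By (7), $F(1,r')=0$. Lemma 2 then shows that $v<3/2$, and that $F(u_1,r_1)=0$ for some $u_1>1$ and $r_1$. The zero set of $F$ is convex in $(u,\log r)$. Hence $F(u_0,r_0)=0$ for some $u_0>1$ and $r_0<r$. By Lemma 1, the score
$$s(I)=\max_\pi\Big[\frac{u_0\|P_\pi S_I\|^2}{2|I|}-K_{r_0}(|I|,\pi)\Big]$$
satisfies the hypotheses of Lemma 3.

Let $\varepsilon=\frac14\log(r/r_0)$, so that $K_r\ge K_{r_0}+2\varepsilon$. Note that $\mathrm{pen}(f^0)=\frac12\log(rpT)$ and $\ell_k\le T$. When $\hat u\le u_0$, inequality (6) shows that the $k$ segments of $\hat f$ satisfy
$$2\varepsilon k\le\sum_ms(I_m)+\tfrac32\log T+\tfrac12\log(rp)\le\Xi_T+\varepsilon k+\tfrac12\log(rp).$$
Therefore $k$ is bounded in probability. ∎

### E. Proof of Theorem 2

*1) Finiteness.* Since $F\le up/2$ and $g(u)/u$ increases on $[1,\infty)$,
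$$u_1>1,\quad F(u_1,r)=0,\quad r\ge u_1/g(u_1)\quad\Longrightarrow\quad r_c\le r.\tag{8}$$
If $v<3/2$, Lemma 2 supplies such $u_1$ and $r$. If $v\ge3/2$, it gives $F(1,r)>0$ for every $r$, so $r_c=\infty$.

*2) White noise.* A single cluster gives $Ee^{2H_{1,r}(1)/3}\ge\sqrt3\,(rp)^{-1/3}$. The lower bound on $r_c$ follows from Lemma 1.

Now fix a real $r>1$. We show that $r_c\le r$ for large $p$. For $z\sim\mathcal N(0,I_p)$ put
$$X_u(z)=\max_\pi\big[u\|P_\pi z\|^2/2-p\log|\pi|\big],$$
where $\pi$ runs over all partitions, connected or not. Since $\prod_{A\in\pi}|A|\ge p/|\pi|$, a segment $I$ contributes at most
$$X_u\big(S_I/\sqrt{|I|}\big)-\tfrac32\log|I|-\tfrac12\log p\tag{9}$$
to (2), whatever the graph.

*Values of $u$ near 1.* We claim that $\sup_pEe^{\theta X_{u_1}}<\infty$ for some $\theta>2/3$ and $u_1>1$. Put $\sigma=\theta u_1$, and take both $\theta$ and $\sigma$ close to $2/3$. The partition with one part contributes $(1-\sigma)^{-1/2}$. The maximum over partitions with at least three parts contributes at most $[(1-\sigma)^{-1/2}3^{-\theta}]^p\le1$.

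For two parts, use a Chernoff bound to choose $A$ with $E[e^{\sigma\|z\|^2/2};\|z\|^2>Ap]\le1$ for all $p$. If $\|z\|^2\le Ap$, round the two cluster means to the nearest multiples of $p^{-1/2}$. This gives
$$\|P_\pi z\|^2/2\le1+\sum_{i=1}^p\max_{j=1,2}(\mu_jz_i-\mu_j^2/2)$$
for one of $O(p^2)$ fixed pairs $\mu$. The contribution is at most $Cp^2(2^{-\theta}\sup_\mu\psi(\mu))^p$, where
$$\psi(\mu)=E\exp\{\sigma\max_j(\mu_jz_1-\mu_j^2/2)\}.$$

If $|\mu_1-\mu_2|\le6$, Jensen's inequality gives $\psi\le(2\Phi(3))^\sigma$, with $\Phi$ the standard normal distribution function. Otherwise
$$\psi\le\sum_je^{-\sigma(1-\sigma)\mu_j^2/2}\le1+e^{-9\sigma(1-\sigma)/2}.$$
Both bounds are strictly below $2^\theta$ at $\sigma=\theta=2/3$, and hence also nearby. This proves the claim. By (9) and Lemma 2, $F(u_1,r)=0$ for large $p$.

*Other values of $u$.* Fix $u>1$. For fixed $d$, the minimum of $\|z-P_\pi z\|^2/p$ over partitions into $d$ parts converges almost surely to the least mean squared error of a $d$-level quantizer of $\mathcal N(0,1)$ [16]. That error is at least $d^{-2}$, by the Gaussian rate distortion bound [17]. Moreover,
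$$u(1-d^{-2})/2-\log d=\{g(u)-g(u/d^2)\}/2\le g(u)/2.$$
Partitions with at least $e^u$ parts give negative values when $\|z\|^2<2p$. Hence $P(X_u>\alpha p)\to0$ for every $\alpha>g(u)/2$.

By (9),
$$H_{u,r}(t)\le\alpha pt+\sum_{I\subset(0,t]}\big[X_u(S_I/\sqrt{|I|})-\alpha p|I|\big]_+ .$$
Taking expectations, and using $0\le X_u\le u\|z\|^2/2$, we find
$$F(u,r)\le\alpha p+\frac{E[X_u^2;X_u>\alpha p]}{\alpha p}=\alpha p+o(p).$$
So $F(u,r)\le p\,g(u)/2+o(p)$.

Choose $U>u_1$ such that $rg(u)\ge u$ for $u\ge U$. Cover $[u_1,U]$ by a finite grid whose consecutive points $u<u'$ satisfy $g(u')<rg(u)$. Monotonicity in $u$ gives $F(u,r)\le rp\,g(u)/2$ on $[1,U]$ for large $p$. Beyond $U$ this follows from $F\le up/2$. Hence $r_c\le r$. ∎

### F. Proof of Theorem 3

Throughout, $\delta$ is small and $\lambda=\log(1/\delta)$.

*1) Upper bound.* Set
$$\varepsilon=\delta/100,\qquad u=1+\varepsilon,\qquad\theta=\tfrac23(1+\varepsilon),\qquad B=\lceil1/\delta\rceil .$$
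In (2), bound the term of each segment by $u\|S_{I_m}\|^2/(2\ell_m)-\frac32\log\ell_m-\frac12\log r$. Mark a segment *long* if $\ell_m>\delta^{-4}$, and *short* otherwise. Round every boundary between two long segments down to a multiple of $B$. Call the new segments $I_m'$ and their lengths $\ell'_m$, and keep the marks. Then $\ell'_m\le(1+\varepsilon)\ell_m$.

For a rounded boundary $t$, let $O_t=\max_{0\le j<B}\|S_{(t,t+j]}\|^2/B$. The inequality $\|x+y\|^2\le(1+\varepsilon)\|x\|^2+(1+1/\varepsilon)\|y\|^2$ gives
$$\sum_m\frac{\|S_{I_m}\|^2}{\ell_m}\le R:=(1+\varepsilon)^2\sum_m\frac{\|S_{I'_m}\|^2}{\ell'_m}+C\delta^2\sum_tO_t ,$$
where the last sum is over the rounded boundaries.

Fix $k$, the marks, and the new lengths. The variables $O_t$ involve disjoint sets of times, so they are independent. Lévy's maximal inequality gives $Ee^{\kappa O_t}\le2$ for some $\kappa>0$ depending only on $p$. Also
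$$\theta u(1+\varepsilon)^3v=(1+\varepsilon)^5(1-2\delta/3)\le1-\delta/2 .$$
The other eigenvalues are at most $v'$, so $E\exp\{\theta u(1+\varepsilon)^3\|Z_1\|^2/2\}\le C\delta^{-1/2}$. Hölder's inequality with exponents $1+\varepsilon$ and $1+1/\varepsilon$ now yields $Ee^{\theta uR/2}\le(C\delta^{-1/2})^k$. Therefore, for every $T$,
$$Ee^{\theta H_{u,r}(T)}\le\sum_{k\ge1}(C\delta^{-1/2}r^{-1/3})^k\sum_{\text{marks}}\ \sum_{\ell'_1,\dots,\ell'_k}\prod_m(\ell'_m)^{-1-\varepsilon}.\tag{10}$$

Given the earlier lengths, the sum over $\ell'_m$ is bounded as follows.

- For a short segment it is at most $C\lambda$.
- For a long segment followed by a long one, the right endpoint is a multiple of $B$ and $\ell'_m\ge B$. The sum is at most $\sum_{j\ge1}(jB)^{-1-\varepsilon}\le C$.
- For any other long segment it is at most $C/\delta$.

There are $2^k$ markings, and at most $(k+1)/2$ segments are of the third kind. Hence (10) is at most
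$$\delta^{-1/2}\sum_{k\ge1}\big(C\delta^{-1}\lambda^{1/2}r^{-1/3}\big)^k .$$
This is finite when $r$ is a large multiple of $\delta^{-3}\lambda^{3/2}$, and then $F(u,r)=0$ by Jensen's inequality. Since $u/g(u)=O(\delta^{-2})$, the upper bound follows from (8).

*2) Lower bound.* We construct a stopping time that violates the inequality of Lemma 1. The variables $z_t=\mathbf 1^\top Z_t/\sqrt{pv}$ are i.i.d. standard normal. Put
$$\zeta(I)=|I|^{-1/2}\sum_{t\in I}z_t,\qquad h=(2\delta/3)^{-1/2},\qquad w=\lfloor\sqrt h\rfloor .$$
Using one cluster in each segment, any segmentation of $(0,t]$ gives
$$e^{2H_{1,r}(t)/3}\ge\prod_m\omega(I_m),\qquad\omega(I)=\frac{\exp\{(1-h^{-2})\zeta(I)^2/2\}}{(rp)^{1/3}|I|}.$$

Call an interval of length at most $w$ a *window*. For integers $h^{10}\le D\le e^{h^2/10}$ and $1\le\ell\le w$, let $I_0=(0,D]$ and $I=(D,D+\ell]$. Let $A_{D,\ell}$ be the event that:

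- $|\zeta(I_0)|\le2h$ and $\zeta(I)>h$;
- $I$ is the unique maximizer of $\zeta$ among the windows in $(0,D+2w]$;
- every window in $(0,D+2w]$ that is disjoint from $I$ has $|\zeta|\le h$.

These events are disjoint. Indeed, suppose that $A_{D',\ell'}$ also occurs, with $D'\ge D$ and window $I'$. Since $\zeta(I)>h$, the windows $I$ and $I'$ meet. So $I'\subset(0,D+2w]$, and uniqueness of the two maximizers gives $I=I'$.

Consider the law $\tilde P$ with density $h^{-2}\exp\{(1-h^{-2})(\zeta(I_0)^2+\zeta(I)^2)/2\}$ with respect to $P$. We claim that $\tilde P(A_{D,\ell})\ge c$. Under $\tilde P$ we can write
$$z=z^\circ+\alpha_0\mathbf 1_{I_0}/\sqrt D+\alpha\mathbf 1_I/\sqrt\ell ,$$
where $z^\circ$ is standard white noise and $\alpha_0,\alpha\sim\mathcal N(0,h^2-1)$, all independent. With probability at least $c$ we have $|\alpha_0|\le h$ and $\alpha\ge2h$.

Let $\zeta^\circ$ be $\zeta$ computed from $z^\circ$. By union bounds, the following hold with probability tending to one as $h\to\infty$, uniformly in $D$ and $\ell$:

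- $|\zeta^\circ(I_0)|\le h$;
- all windows in $(0,D+2w]$ have $|\zeta^\circ|\le h/2$;
- the at most $2w^2$ windows that meet $I$ have $|\zeta^\circ|\le h^{1/4}$.

The term in $\alpha_0$ changes $\zeta$ on a window by at most $h\sqrt{w/D}\le1$. The term in $\alpha$ adds $\alpha$ on $I$, and nothing on windows disjoint from $I$. On any other window $I'$ it adds
$$\alpha\frac{|I\cap I'|}{\sqrt{|I||I'|}}\le\alpha\sqrt{1-1/w}\le\alpha-\sqrt h .$$
For large $h$ these bounds imply $A_{D,\ell}$, which proves the claim.

Let $V=\sum_{D,\ell}\mathbf 1_{A_{D,\ell}}\,\omega(I_0)\omega(I)$. The claim gives
$$EV\ge c\,r^{-2/3}h^2\sum_D\frac1D\sum_\ell\frac1\ell\ge c\,r^{-2/3}h^4\log h.\tag{11}$$

Stop at $D+2w$ on $A_{D,\ell}$, and at $\lfloor e^{h^2/10}\rfloor+2w$ if none of these events occurs. This is a bounded stopping time, because the events are disjoint and $A_{D,\ell}$ is determined by time $D+2w$. Repeat the rule $k$ times. Let $\tau_k$ be the total time, and let $V_1,\dots,V_k$ be the resulting i.i.d. copies of $V$.

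If all $V_i>0$, use the two intervals from each round as segments. Each round leaves fewer than $2w$ time points uncovered, all with $|z_t|\le h$. Join them to the long segment of the next round. Since $D\ge h^{10}$, this changes its $\zeta$ by $O(h^{-3})$ and its $\zeta^2$ by $O(h^{-2})$, and at most doubles its length. Its weight $\omega$ therefore falls by a factor of at most 4. The points left over by the last round form one more segment. Hence
$$Ee^{2H_{1,r}(\tau_k)/3}\ge\frac{(EV/4)^k}{2w(rp)^{1/3}}.$$

By (11), $EV>4$ when $r$ is a small multiple of $h^6\log^{3/2}h$. The right side then exceeds 1 for large $k$. Lemma 1 gives $F(1,r)>0$, so $r_c\ge r$. ∎

### G. Proof of Theorem 4

Put $d_i=|\pi_i^0|$ and $a_i=1+d_i/2$.

*1) The case $v<1+d/2$.* Choose $u_1>1$ and $\eta\in(0,1)$ so that $u=u_1/(1-\eta)$ satisfies $uv<1+d/2$. Every fit has
$$W\le\mathrm{SSE}(f)\le2Q+2rT\max_i\|b_i\|^2 .$$
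By Chebyshev's inequality, $c\le\hat u\le u_1$ with probability tending to one as $r\to\infty$, uniformly in $T$. We work on this event.

A *piece* is a nonempty intersection of a fitted segment with a true segment. Let $\hat\beta_t$ be the fitted mean. Then $e_t=\sqrt r(\hat\beta_t-\beta_t)$ is constant on each piece, and $\Gamma(\hat f)=\sum_t(Z_t^\top e_t-\|e_t\|^2/2)$. Completing the square on each piece gives
$$\hat u\,\Gamma(\hat f)\le\sum_{\text{pieces }I}\frac{u\|S_I\|^2}{2|I|}-\frac{c\eta}2\sum_t\|e_t\|^2.\tag{12}$$

Choose $\gamma>0$ such that $\|b_i-b_{i+1}\|\ge2\gamma$ for all $i$, and such that $\|b_i-P_\pi b_i\|\ge\gamma$ whenever the clustering $\pi$ does not refine $\pi_i^0$. Call a piece of the $i$th true segment *close* if $\|\hat\beta_t-b_i\|<\gamma$ on it. Call it *regular* if it is the only close piece of its fitted segment. All other pieces are *stray*.

A fitted segment with two close pieces contains an entire true segment that is not close, and that segment has length at least $\nu T$. In every case, therefore, $\sum_t\|e_t\|^2$ is at least $r\gamma^2\nu$ times the total length of the stray pieces.

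We now assign a charge to each piece $I$ of the $i$th true segment.

- A regular piece is charged the cost $K_r$ of its fitted segment. The clustering $\pi$ of that segment refines $\pi_i^0$, so the charge is at least $a_i\log|I|+\frac12|\pi|\log r$. Here $|\pi|\ge d_i+1$ unless $\pi=\pi_i^0$.
- A stray piece is charged its share $cr|I|$ of the last term in (12). For large $r$, this is at least $a_i\log|I|+\frac12(d_i+1)\log r$.

Let the $i$th true segment have $k_i$ pieces. Let $N$ be the total number of pieces that are stray or have the wrong clustering. Combining (6) and (12), and using $\ell_k\le L_J/\nu$, we obtain
$$\frac{\log r}2\Big[N+\sum_id_i(k_i-1)\Big]\le C+\sum_i\Big[a_i\log L_i+\sum_I\Big(\frac{u\|S_I\|^2}{2|I|}-a_i\log|I|\Big)\Big],$$
where the inner sum runs over the pieces of the $i$th true segment.

By Lemmas 2 and 3, the $i$th bracket on the right is at most $\Xi^{(i)}+Ck_i$. The variable $\Xi^{(i)}$ is bounded in probability uniformly in $L_i$, and its law does not depend on $r$. Thus
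$$\Big(\frac{\log r}2-C\Big)\Big[N+\sum_i(k_i-1)\Big]\le C+\sum_i\Xi^{(i)} .$$
With probability tending uniformly to one, $N=0$ and every $k_i=1$. Each true segment is then a single regular piece with the correct clustering. Regular pieces lie in distinct fitted segments, so $\hat f=f^0$.

*2) The case $v\ge1+d/2$.* Choose $i$ with $d_i=d$, and take $\pi_0=\pi_i^0$. By Lemma 2, $F(1,r)>0$. Let $f$ agree with $f^0$ except on the $i$th true segment, where it attains the maximum in (2) with $u=1$. By (5),
$$\mathrm{MDL}(f)\le-\nu F(1,r)\,T+o_P(T),$$
whereas $\mathrm{MDL}(f^0)=o_P(T)$. Hence $P(\hat f=f^0)\to0$. ∎

## References

[1] C. Xu and T. C. M. Lee, "Change point detection and node clustering for time series of graphs," *IEEE Transactions on Signal Processing*, vol. 70, 2022.

[2] Y.-C. Yao, "Estimating the number of change-points via Schwarz' criterion," *Statistics & Probability Letters*, vol. 6, 1988.

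[3] R. A. Davis and C. Y. Yau, "Consistency of minimum description length model selection for piecewise stationary time series models," *Electronic Journal of Statistics*, vol. 7, 2013.

[4] C. Zheng, I. A. Eckley, and P. Fearnhead, "Consistency of a range of penalised cost approaches for detecting multiple changepoints," arXiv:1911.01716.

[5] N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret, "Optimal change-point detection and localization," arXiv:2010.11470.

[6] N. R. Zhang and D. O. Siegmund, "A modified Bayes information criterion with applications to the analysis of comparative genomic hybridization data," *Biometrics*, vol. 63, 2007.

[7] L. Birgé and P. Massart, "Minimal penalties for Gaussian model selection," *Probability Theory and Related Fields*, vol. 138, 2007.

[8] T. Bodineau and G. Giacomin, "On the localization transition of random copolymers near selective interfaces," *Journal of Statistical Physics*, vol. 117, 2004.

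[9] T. Bodineau, G. Giacomin, H. Lacoin, and F. L. Toninelli, "Copolymers at selective interfaces: New bounds on the phase diagram," arXiv:0803.1766.

[10] F. L. Toninelli, "Disordered pinning models and copolymers: Beyond annealed bounds," *The Annals of Applied Probability*, vol. 18, 2008.

[11] D. Cheliotis and F. den Hollander, "Variational characterization of the critical curve for pinning of random polymers," *The Annals of Probability*, vol. 41, 2013.

[12] J.-C. Mourrat, "On the delocalized phase of the random pinning model," in *Séminaire de Probabilités XLIV*. Springer, 2012.

[13] K. S. Alexander and N. Zygouras, "Path properties of the disordered pinning model in the delocalized regime," *The Annals of Applied Probability*, vol. 24, 2014.

[14] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *Journal of the Royal Statistical Society Series B*, vol. 30, 1968.

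[15] A. Ramdas, P. Grünwald, V. Vovk, and G. Shafer, "Game-theoretic statistics and safe anytime-valid inference," *Statistical Science*, vol. 38, 2023.

[16] D. Pollard, "Quantization and the method of k-means," *IEEE Transactions on Information Theory*, vol. 28, 1982.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, ch. 10.
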